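# Optimal-Depth Estimation of Sparse Quantum Noise from a Constant Number of Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harper, Yu and Flammia showed how to estimate an $s$-sparse, $n$-qubit Pauli channel whose support is random, and asked whether shallow Clifford circuits can recover arbitrary sparse channels. We determine the depth that this requires. For $s\le 4^{\delta n}$ with $\delta<1/2$, a constant number of ancilla-free stabilizer experiments recovers any $s$-sparse Pauli channel to total variation distance $\epsilon$, using the optimal $O(s/\epsilon^2)$ measurements. For $\delta<1/4$, three experiments suffice and two do not. At inverse-polynomial accuracy, the circuits have constant depth when $s\le 2^{n^{0.99}}$ and depth $O(\log\log n)$ when $s=4^{\delta n}$. Our depth is optimal up to constants throughout this range of sparsity: below it, even an adaptive learner with exact data needs $2^{\sqrt n}$ stabilizer experiments. We assume nothing about the support or the smallest error rate.

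## I. Introduction

Decoders and codes can be tailored to a quantum device only after its noise has been measured. Randomized compiling reduces this task to estimating a Pauli channel [2, 3]. Such a channel has $4^n$ error rates, but on a good device most of the probability should lie on a much smaller set of errors, whose identities are unknown.

Harper, Yu and Flammia [1] treated this problem as a sparse Walsh-Hadamard transform. Their main theorem concerns $s=4^{\delta n}$ nonzero rates with $\delta<1/2$, and it makes three assumptions:

- **A1.** The support is uniformly random.
- **A2.** An oracle returns channel eigenvalues with independent Gaussian noise of variance $\xi^2$.
- **A3.** Every nonzero rate exceeds a noise floor.

It recovers each rate to within $O(\xi/\sqrt s)$, and hence the distribution to total variation distance $O(\xi\sqrt s)$, from $O(sn)$ queries in time $O(sn^2)$.

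That theorem does not bound the circuits needed to answer its queries. The implementation in Ref. [1] is heuristic. It uses $O(n)$ shallow experiments for $\delta\lesssim1/4$ and $O(n^2)$ for larger $\delta$, and its estimate of $O(n^2/\xi^2)$ measurements corresponds to $O(n^2s/\epsilon^2)$ for total variation distance $\epsilon$. The authors left open whether shallow circuits can provably reconstruct an arbitrary sparse channel.

### A. Main Results

We remove all three assumptions and bound the physical resources directly. Theorem 1 uses
$$K=\Big\lfloor \frac1{1-2\delta}\Big\rfloor+2$$
experiments, $O(s/\epsilon^2)$ measurements, and classical time nearly linear in the size of the data. At inverse-polynomial accuracy its circuits have depth
$$O\!\left(\log\Big(2+\frac{\log n}{\log(2n/\log s)}\Big)\right).$$
The guarantee extends to approximately sparse channels.

Theorem 2 gives a matching lower bound on the depth and shows that three experiments are necessary. It also implies that, when $s=4^{\delta n}$, the single layer of two-qubit gates used in Ref. [1] cannot handle every support with polynomially many experiments.

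Theorem 3 returns to the oracle model. It attains the query count, entrywise precision and exponentially small failure probability of Ref. [1] for every support and for any independent, mean-zero noise of bounded variance. All its queries lie in $O(1)$ stabilizer groups of depth $O(\log n)$. Its running time is $O(s^{1+\beta})$ for any fixed $\beta>0$, which is slower than that of Ref. [1].

Section II fixes notation and reviews earlier work, and §III outlines the algorithm. We state the guarantees in §IV and define the circuits and decoder in §V. The proofs occupy §§VI–IX, and §X lists open questions.

## II. Notation and Background

Logarithms are base 2. We label Paulis modulo phase by $x\in\mathbb F_2^{2n}$, and write $|x|$ for the number of qubits on which $x$ acts nontrivially. A Pauli channel and its eigenvalues are
$$\mathcal E(\rho)=\sum_xp_xP_x\rho P_x,\qquad \lambda_k=\sum_x(-1)^{\langle k,x\rangle}p_x,$$
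where $\langle\cdot,\cdot\rangle$ is the symplectic form. Let $\tau_s(p)$ be the probability outside the $s$ largest rates, and put $\sigma=(\log s)/n$.

A Clifford $U$ acts linearly on labels, $x\mapsto Ux$. The *depth* of a circuit is its number of layers of disjoint two-qubit gates. Any pair of qubits may interact, and there are no ancillas.

An *experiment* is specified by a Clifford circuit $W$, whose depth is the depth of the experiment. One *measurement* prepares $W^\dagger|0^n\rangle$, applies $\mathcal E$ and then $W$, and reads out every qubit. If the error is $x$, the outcome is the *syndrome*
$$y(x)=(\langle g_1,x\rangle,\dots,\langle g_n,x\rangle),\qquad g_i=W^\dagger Z_iW .$$
The Walsh-Hadamard transform of the syndrome distribution lists the $2^n$ eigenvalues on the stabilizer group generated by the $g_i$. Thus an experiment gives access to one stabilizer group, as in Refs. [1, 2].

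Several works treat arbitrary supports. With $n$ noiseless ancillas, a Bell measurement samples $p$ directly; see Ref. [6]. Flammia and O'Donnell [4] obtain entrywise error $\epsilon$ from $O(\epsilon^{-2}\log(n/\epsilon))$ product-state measurements, each in a fresh random basis. Run at accuracy $\epsilon/s$, their bound gives total variation distance $O(\epsilon)$ from $\widetilde O(s^2/\epsilon^2)$ measurements. O'Donnell and Sharma [5] extend that method to constant state preparation and measurement (SPAM) noise on every qubit, at a cost exponential in $n^{1/3}$. In the oracle model, sparse transforms of arbitrary signals are known with $O(sn\log^2n)$ queries for a 2-norm guarantee [7], and with $O(sn\log s)$ queries for an entrywise guarantee given a noise estimate [8]. Those algorithms do not confine their queries to a few commuting groups. We know of no earlier guarantee for arbitrary sparse channels with a bounded number of ancilla-free experiments.

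Our tools have several precedents. Two layers of small random blocks were used for unitary designs by Schuster, Haferkamp and Huang [9] and for approximate error correction by Liu *et al.* [10]. For their encoding problem, Liu *et al.* also prove a depth lower bound $\Omega(\log\log n)$, which they attain with ancillas. Wiring blocks through an expander is an idea from coding theory [11]. Meel and Akshay [12] analyzed sparse classical hash functions through isoperimetric bounds, and our Lemma 3 adapts the compression method of Rashtchian and Raynaud [13]. Joining pieces of an index by shared hash values appears in heavy-hitter algorithms [14].

## III. Algorithm Overview

A syndrome reveals only $n$ of the $2n$ bits of an error. We must therefore decide which syndromes, seen in different experiments, come from the same error.

*Step 1: Scrambling.* Draw one shallow Clifford $U$ and a partition of the qubits into sets $J_1,\dots,J_{K-1}$. Write $Ux=(v,z)$, where $v$ is the $X$ part and $z$ is the $Z$ part.

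*Step 2: Changing basis in stages.* For $j=0,\dots,K-1$, experiment $j$ uses $U$ followed by Hadamard gates on $J_1\cup\dots\cup J_j$. Its syndrome $y_j(x)$ equals $z$ on those qubits and $v$ on the others. In particular,
$$Ux=(y_0(x),\,y_{K-1}(x)).$$
Let $q_j$ be the distribution of $y_j(x)$ for $x\sim p$.

*Step 3: Linking.* The syndromes $y_{j-1}(x)$ and $y_j(x)$ agree outside $J_j$. We call their common part the *link* $h_j(x)$. If the links distinguish most of the likely errors, we can follow each syndrome from the first experiment to the last and then invert $U$.

The difficulty is that shallow circuits have low-weight stabilizers, so some pairs of nearby errors always share a link. An arbitrary support may contain very many nearby pairs. We bound their number at each distance, and construct circuits for which few of them collide.

## IV. Recovery Guarantees

Fix $0<\delta<1/2$, and let $K$ be as in §I. Implied constants may depend on $\delta$, and $n$ is always sufficiently large.

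**Theorem 1.** *There is a constant $c>0$ with the following property. Let $2\le s\le4^{\delta n}$, and let $\epsilon,\eta\in(0,1)$ satisfy $\epsilon\eta\ge2^{-cn}$. In expected time $\mathrm{poly}(n)$, and independently of the channel, one can draw $K$ experiments of depth*
$$d=O\!\left(\log\Big(2+\frac{\log(n/\epsilon\eta)}{\log(2n/\log s)}\Big)\right)$$
*such that the following hold for every Pauli channel.*

*(a) With probability at least $1-\eta$, for all nonnegative estimates $\widehat q_0,\dots,\widehat q_{K-1}$, Algorithm 1 returns $\widehat p$ with*
$$\tfrac12\|\widehat p-p\|_1\le\epsilon+(K-1)\tau_s(p)+\sum_j\|\widehat q_j-q_j\|_1 .$$
*It takes time $O(s'nd)$, where $s'$ is the total number of nonzero entries in the estimates.*

*(b) Using the empirical distributions of $O((s+\log(1/\eta))/\epsilon^2)$ measurements, it achieves $\frac12\|\widehat p-p\|_1\le2\epsilon+3K\tau_s(p)$ with probability at least $1-2\eta$.*

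The proof is given in §VI. Part (a) places no condition on the distribution or independence of the errors in the estimates.

**Theorem 2.** *Suppose a learner chooses its experiments adaptively and receives each syndrome distribution exactly. Let $2\le s\le2^n$, and suppose that for every $s$-sparse channel it achieves $\frac12\|\widehat p-p\|_1\le1/10$ with probability at least $2/3$.*

*(a) The learner needs at least three experiments, whatever their depth.*

*(b) It needs more than $2^{\sqrt n}$ experiments if their depth $d$ satisfies*
$$2^d\le\frac{\log n}{40\log(2n/\log s)} .$$

The proof is given in §IX. Part (b) matches the depth in Theorem 1, up to multiplicative and additive constants, whenever $\epsilon\eta\ge1/\mathrm{poly}(n)$.

The measurement count is optimal for a standard reason. One sample of $p$ simulates one use of the channel, and learning a distribution on $s$ known points takes $\Omega(s/\epsilon^2)$ samples [24]. So even ancillas cannot reduce the number of channel uses.

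**Theorem 3.** *Fix $a,\beta>0$ and let $s=\lfloor4^{\delta n}\rfloor$. Suppose each oracle call returns the requested eigenvalue plus fresh, independent, mean-zero noise of variance at most $\xi^2$. For every $s$-sparse channel, $O(sn)$ nonadaptive queries and time $O(s^{1+\beta})$ suffice to achieve*
$$\|\widehat p-p\|_\infty\le a\,\xi/\sqrt s$$
*with probability at least $1-e^{-n}$. All queries lie in the stabilizer groups of $O(1)$ experiments of depth $O(\log n)$.*

The proof is given in §VIII.

## V. Provable Recovery Algorithm

Put $\kappa=1-1/(K-1)$, so that $\kappa\ge1/2$ and $\kappa>2\delta$. Our circuits are assembled from the following blocks.

**Lemma 1 (Mixers).** *For every $b\ge1$ one can sample, in time $\mathrm{poly}(b)$, a $b$-qubit Clifford circuit $V$ of depth $O(\log 2b)$ such that $\Pr(Vx=x')\le3\cdot4^{-b}$ for all $x\neq0$ and all $x'$.*

We claim no novelty for this lemma. The construction follows the idea of Druk and Ishai [15], and related low-depth ensembles appear in Refs. [16–18]. Appendix A proves the form we need.

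In the last layer of $U$, we always divide each block as evenly as possible among $J_1,\dots,J_{K-1}$. A link then reads at least $\kappa b-1$ independent bits from a block of size $b$. By Lemma 1, for any nonzero Pauli entering that block,
$$\Pr(\text{the link vanishes on the block})\le6\cdot2^{-\kappa b}.\tag{1}$$

We also use explicit expanders. For every $\lambda_*>0$ there is a degree $\Delta$ such that, for every $m$, one can efficiently construct a $\Delta$-regular multigraph on $m$ vertices whose normalized adjacency matrix has norm at most $\lambda_*$ on vectors of sum zero. Such graphs are obtained by taking powers of an explicit family [19].

Given a target collision rate $\alpha\le1$, put
$$\Lambda=\frac{\log(n/\alpha)}{\log(2/\sigma)} .$$
We choose between two designs. In both, $C$ is a sufficiently large constant and all mixers are independent.

**One-layer design, used when $\log(2/\sigma)\ge\sqrt{\log(n/\alpha)}$.** Let $\ell=\lceil C(1+\Lambda)\rceil$. Assign the qubits uniformly at random to blocks with fixed sizes between $\ell$ and $2\ell$. On a block of size $b$, draw mixers until every nonzero Pauli of weight at most $b/20$ has all its links nonzero, and apply the accepted mixer.

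There are at most $2^{(H_2(1/20)+(\log3)/20)b}\le2^{0.37b}$ such Paulis, where $H_2$ is the binary entropy. By (1), a draw is rejected with probability at most $6K\,2^{-0.13b}\le1/2$. In this regime $\Lambda\le\log(2/\sigma)\le\log 2n$, so the test takes polynomial time.

**Two-layer design, used otherwise.** Let $\zeta_1<1$ be the absolute constant in Lemma 3 below. Fix $\gamma>0$ so that
$$(1+3\zeta_1)4^{-(1-\gamma)}\le2^{-\gamma},\qquad \kappa-7\gamma\ge2\delta .\tag{2}$$
Let $\Delta$ be the expander degree for $\lambda_*=2\gamma$. Set
$$k_0=\lceil C\log(n/\alpha)\rceil,\qquad m=\Big\lfloor\frac n{\Delta k_0}\Big\rfloor,\qquad k=\Big\lfloor \frac n{\Delta m}\Big\rfloor,\qquad u=\Delta k .$$
If $\alpha\ge2^{-c'n}$ for a small enough constant $c'\in(0,\gamma)$, then $m\ge1$ and $k_0\le k<2k_0$.

Take the bipartite double cover of the $m$-vertex expander. Assign the qubits uniformly at random to its $\Delta m$ edges, with a fixed number, $k$ or $k+1$, on each edge. Every vertex then defines a block of between $u$ and $u+\Delta$ qubits. The circuit $U$ applies mixers to the left blocks and then to the right blocks.

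Both designs have depth $O(\log(2+\Lambda))$. For the second, this holds because its depth is $O(\log\log(n/\alpha))$ and $\Lambda>\sqrt{\log(n/\alpha)}$. Their key property, proved in §VII, is the following.

**Lemma 2 (Isolation).** *Let $2^{-c'n}\le\alpha\le1$. For every set $S$ of at most $s$ Paulis and every $j$,*
$$\sum_{\substack{x,x'\in S\\x\ne x'}}\Pr\big(h_j(x)=h_j(x')\big)\le\alpha|S| .$$

It remains to specify the decoder. For a string $t$ on the complement of $J_j$, let $D_j(t)$ be the extension of $t$ to $n$ bits that maximizes $\widehat q_j$, with ties broken lexicographically.

> **Algorithm 1: Linking Decoder**
>
> Initialize $\widehat p=0$. For each $y$ with $\widehat q_0(y)>0$:
>
> 1. Set $z_0=y$.
> 2. For $j=1,\dots,K-1$, let $t$ be the restriction of $z_{j-1}$ to the complement of $J_j$, and set $z_j=D_j(t)$.
> 3. Set $\Phi(y)=U^{-1}(z_0,z_{K-1})$ and add $\widehat q_0(y)$ to $\widehat p_{\Phi(y)}$.
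>
> Return $\widehat p$.

## VI. Proof of Main Theorem

*Proof of Theorem 1.* Take $\alpha=\epsilon\eta/K$ and $c=c'/2$. The depth and sampling time were established in §V. The maps $D_j$ can be stored in prefix trees in time $O(s'n)$, and applying $U^{-1}$ to a label takes time $O(nd)$. This gives the running time.

Let $S$ contain the $s$ largest rates. Define the colliding mass
$$Z_j=\sum_{\{x,x'\}\subseteq S}\min(p_x,p_{x'})\,\mathbf 1[h_j(x)=h_j(x')],$$
where the sum is over unordered pairs of distinct labels. Applying Lemma 2 to the level sets $S_t=\{x\in S:p_x>t\}$ gives
$$\mathbb E Z_j=\int_0^\infty\sum_{\{x,x'\}\subseteq S_t}\Pr\big(h_j(x)=h_j(x')\big)\,dt\le\frac\alpha2\int_0^\infty|S_t|\,dt\le\frac\alpha2 .$$
By Markov's inequality, $\sum_jZ_j\le\epsilon$ with probability at least $1-\eta$. Fix a design for which this holds.

Let $X\sim p$. For each link value $t$, replacing the maximizer of $q_j$ by the maximizer of $\widehat q_j$ loses at most the sum of $|\widehat q_j-q_j|$ over the extensions of $t$. Hence
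$$\begin{aligned}
\Pr\big(D_j(h_j(X))=y_j(X)\big)&=\sum_tq_j(D_j(t))\\
&\ge\sum_t\ \max_{x\in S:\,h_j(x)=t}p_x-\|\widehat q_j-q_j\|_1\\
&\ge1-\tau_s(p)-Z_j-\|\widehat q_j-q_j\|_1 .
\end{aligned}$$
Here an empty maximum is zero. The last step holds because every element of $S$, other than the chosen maximizer for its link value, is the lighter member of a colliding pair.

Steps 1–3 of the algorithm define $\Phi$ on all strings. If the displayed event occurs for every $j$, then $\Phi(y_0(X))=X$. Since $\widehat p$ is the image of $\widehat q_0$ under $\Phi$,
$$\tfrac12\|\widehat p-p\|_1\le\tfrac12\|\widehat q_0-q_0\|_1+\Pr\big(\Phi(y_0(X))\ne X\big).$$
A union bound proves (a).

For (b), let $\widehat q_j$ be the empirical distribution of $M$ outcomes. Then
$$\mathbb E\|\widehat q_j-q_j\|_1\le\sum_{y\in y_j(S)}\sqrt{q_j(y)/M}+2\tau_s(p)\le\sqrt{s/M}+2\tau_s(p).$$
Changing one outcome changes this norm by at most $2/M$. By McDiarmid's inequality, the norm exceeds its mean by $t$ with probability at most $e^{-Mt^2/2}$. Take $t=\epsilon/2K$ and $M=\lceil8K^2(s+\ln(K/\eta))/\epsilon^2\rceil$, and apply (a). ∎

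### A. Dealing with noise

Part (a) also handles imperfect data. Suppose $p$ is $s$-sparse, and let $r$ be any real estimate of a syndrome distribution $q$. Keep its $s$ entries of largest magnitude, and then replace negative entries by zero. The first step gives a $2s$-sparse error of 2-norm at most $2\|r-q\|_2$, and the second cannot increase the error. So the result satisfies
$$\|\widehat q-q\|_1\le2\sqrt{2s}\,\|r-q\|_2 .\tag{3}$$

*Correlated eigenvalue errors.* Suppose the eigenvalues in each of the $K$ groups are known with root-mean-square error at most $\xi$. By Parseval's identity, the full inverse transform has $\|r-q\|_2\le\xi$. The total variation error is therefore $\epsilon+O(\xi\sqrt s)$, even for adversarial noise.

*Unknown SPAM errors.* Suppose an experiment returns $y(x)+e$, where $e$ is independent of $x$ and has an unknown law $\omega$ with $\omega(0)\ge4/5$. Suppose also that omitting the channel returns a sample of $\omega$. Write $\delta_y$ for a point mass. Draw one noisy outcome $y$ and independent calibration outcomes $e_1,e_2,\dots$, and form
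$$Y=\delta_y*\sum_{i\ge0}(\delta_0-\delta_{e_1})*\cdots*(\delta_0-\delta_{e_i}).$$
The sum terminates at the first zero calibration outcome. Since $\|\delta_0-\omega\|_1\le2/5$, the series $\sum_i(\delta_0-\omega)^{*i}$ converges to the convolution inverse of $\omega$, and $\mathbb EY=q$.

If $G$ nonzero outcomes precede the first zero, then $\|Y\|_1\le2^{G+1}$ and $\Pr(G=i)\le5^{-i}$. Thus $\mathbb E\|Y\|_2^2\le20$. Averaging $M$ copies and applying (3) gives $\mathbb E\|\widehat q-q\|_1\le13\sqrt{s/M}$. At constant confidence, an expected $O(s/\epsilon^2)$ measurements therefore still suffice.

## VII. Collision Bounds

We first show that a small set cannot contain too many nearby pairs.

**Lemma 3 (Pair counting).** *There is an absolute constant $\zeta_1\in(0,1)$ with the following property. Let $S$ be a set of at most $2^{\sigma n}$ Paulis, where $0<\sigma\le1$. Let $f$ be nonnegative and nonincreasing on $\{1,\dots,n\}$. For both $\zeta=\zeta_1$ and $\zeta=2\sigma^{1/3}$,*
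$$\sum_{\substack{x,x'\in S\\x\neq x'}}f(|x+x'|)\le2|S|\sum_{w=1}^n\binom nw(3\zeta)^wf(w)=2|S|\sum_{x\ne0}\zeta^{|x|}f(|x|).$$

*Proof.* Identify Paulis with strings in $\{1,2,3,4\}^n$, so that $|x+x'|$ is Hamming distance. Fix a coordinate. On each line in that direction, replace the points of $S$ by an initial segment of the same size.

This leaves the contribution of pairs on a single line unchanged. Two distinct lines at distance $w$, carrying subsets $A,A'\subseteq\{1,2,3,4\}$, contribute
$$f(w+1)|A||A'|+\big(f(w)-f(w+1)\big)|A\cap A'| .$$
Initial segments maximize $|A\cap A'|$, so the sum does not decrease. Each nontrivial replacement lowers the sum of all entries, and so the process terminates. We may therefore assume that $S$ is closed under decreasing any entry. In particular, $\pi(x):=\prod_ix_i\le|S|$ for all $x\in S$.

Let $r\ge0$. Each unordered pair has an ordering with $(\pi(x)/\pi(x'))^r\ge1$. The sum in the lemma is thus at most
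$$2\sum_{x\in S}\sum_{w=1}^nf(w)\sum_{x':\,|x+x'|=w}\big(\pi(x)/\pi(x')\big)^r,$$
where $x'$ now ranges over all strings.

Put $Q_r=1+2^{-r}+3^{-r}+4^{-r}$. The innermost sum is the $w$th elementary symmetric polynomial in the $n$ nonnegative numbers $Q_rx_i^r-1$. By convexity, $x_i^r\le1+\frac12(4^r-1)\log x_i$. Also $\sum_i\log x_i\le\sigma n$. So the mean of these numbers is at most
$$3\zeta(r,\sigma):=Q_r\Big(1+\frac\sigma2(4^r-1)\Big)-1 .$$
Maclaurin's inequality bounds the innermost sum by $\binom nw(3\zeta(r,\sigma))^w$.

We have $\zeta(r,\sigma)\le\zeta(r,1)$. The latter equals 1 at $r=0$ and has derivative $\frac13\ln(16/24)<0$ there. A small fixed $r$ therefore gives $\zeta_1<1$. Alternatively, $2^r=\sigma^{-1/3}$ gives $3\zeta(r,\sigma)\le3\sigma^{1/3}+2\sigma^{1/3}$. ∎

Links are linear, so two errors collide exactly when the link of their sum vanishes. We now prove Lemma 2 for each design.

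*Proof of Lemma 2 for the one-layer design.* In this regime $\sigma\le2^{1-\sqrt{\log n}}$, which tends to zero. With $\zeta=2\sigma^{1/3}$, we may therefore assume that
$$\zeta\le\tfrac12,\qquad\sigma\le\zeta/8,\qquad4\zeta^{1/20}\le(\sigma/2)^{1/100}.$$

Assign a factor to a Pauli on a block of size $b$. The factor is 1 for the identity, 0 for a nonzero weight at most $b/20$, and $2^{-b/4}$ otherwise. It bounds the probability that the link vanishes on the block, because rejection sampling at most doubles (1) and $12\cdot2^{-b/2}\le2^{-b/4}$.

Let $F(w)$ be the product of these factors for a Pauli of weight $w$, averaged over the assignment of qubits. Then $\Pr(h_j(x)=0)\le F(|x|)$ and $F(w)\le2^{-w/4}$. Summing block by block gives
$$\sum_{w\ge1}\binom nw(3\zeta)^wF(w)\le\prod_{\text{blocks}}\big(1+4^b\zeta^{b/20}\big)-1\le\exp\!\big(n(\sigma/2)^{\ell/100}\big)-1\le\frac\alpha{12},\tag{4}$$
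by the choice of $\ell$.

The function $F$ need not be monotone, so we apply Lemma 3 to the indicator of $\{1,\dots,w\}$. For $i\le\zeta n$, each term $\binom ni(3\zeta)^i$ is at least $3/2$ times the preceding one. Hence, for $w\le\zeta n$, the number of ordered pairs in $S$ at distance $w$ is at most $6|S|\binom nw(3\zeta)^w$. By (4), these distances together contribute at most $\alpha|S|/2$.

Since $\sigma\ge1/n$, the remaining pairs contribute at most
$$|S|\,2^{\sigma n-\zeta n/4}\le|S|\,2^{-\zeta n/8}\le|S|\,2^{-n^{2/3}/4}.$$
This is at most $\alpha|S|/2$, because $\log(1/\alpha)\le\log^2(2n)$ in this regime. ∎

*Proof of Lemma 2 for the two-layer design.* First fix the assignment of qubits. Let $x\ne0$ touch $t=t(x)$ left blocks. For a right vertex $i$, let $\phi_i$ be the fraction of its edges that lead to those blocks. Expansion gives
$$\sum_i(\phi_i-t/m)^2\le4\gamma^2t .$$
Write $a_+=\max(a,0)$. Since $(a-\gamma)_+\le a^2/4\gamma$ for all real $a$,
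$$\sum_i(\phi_i-\kappa/2)_+\le m\,(t/m+\gamma-\kappa/2)_++\gamma t .\tag{5}$$

After the first layer, the error is supported on the same $t$ blocks and takes each value with probability at most $3^t4^{-ut}$. Right block $i$ contains at most $\phi_iu+\Delta$ of their qubits, and at most $\Delta t$ right blocks contain any. Summing over intermediate errors and using (1), we obtain
$$\begin{aligned}
\Pr(h_j(x)=0)&\le3^t4^{-ut}\prod_{i:\,\phi_i>0}\big(1+6\cdot2^{-\kappa u}4^{\phi_iu+\Delta}\big)\\
&\le C_1^t\,4^{-u\left(t-\sum_i(\phi_i-\kappa/2)_+\right)},
\end{aligned}$$
where $C_1=3(7\cdot4^\Delta)^\Delta$.

If $t/m+\gamma\le\kappa/2$, then (5) bounds this by $\theta^t$, where $\theta=C_14^{-(1-\gamma)u}$. Otherwise, (5) bounds it by $C_1^m2^{-(\kappa-4\gamma)um}$. For large $C$ we have $\theta\le1$, $C_1\le2^{\gamma u}$ and $um\ge nk/(k+1)\ge(1-\gamma)n$. In both cases, therefore,
$$\Pr(h_j(x)=0)\le\theta^{t(x)}+2^{-(\kappa-6\gamma)n}.\tag{6}$$

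By (2), the second term of (6), summed over pairs in $S$, is at most $|S|2^{-\gamma n}\le\alpha|S|/2$.

Now average the first term over the assignment of qubits. The result is a function $f(|x|)$. It is nonincreasing, because enlarging a support cannot reduce the number of blocks it touches. By (2), a left block of size $b\le u+\Delta$ satisfies $\theta(1+3\zeta_1)^b\le C_14^\Delta2^{-\gamma u}$. Hence
$$\sum_{x\ne0}\zeta_1^{|x|}f(|x|)\le\prod_{\text{left blocks}}\big(1+\theta(1+3\zeta_1)^b\big)-1\le\exp\!\big(nC_14^\Delta2^{-\gamma u}\big)-1\le\frac\alpha4$$
for large $C$. By Lemma 3, the first term also contributes at most $\alpha|S|/2$. ∎

## VIII. Recovery from Noisy Eigenvalues

We recover each syndrome distribution by a standard prefix search [2, 20], and then apply the linking decoder. The final values are taken as minima, as in the count-min sketch [21].

*Proof of Theorem 3.* Put $\nu=a\xi/(2\sqrt s)$, and consider one experiment with syndrome distribution $q$. Let $q^{(i)}$ be its marginal on the first $i$ bits. The transform of $q^{(i)}$ consists of the eigenvalues of products of $g_1,\dots,g_i$, which we index by $\mathbb F_2^i$.

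Draw a uniformly random linear map $L:\mathbb F_2^i\to\mathbb F_2^b$, where $B=2^b=\Theta(s)$. Query the $B$ eigenvalues indexed by $L^{T}v$, $v\in\mathbb F_2^b$. Their inverse transform at $t$ equals $\sum_{y:Ly=t}q^{(i)}(y)$, plus mean-zero noise of variance at most $\xi^2/B$.

For a fixed $y$, a union bound over collisions and Chebyshev's inequality show that the value at $Ly$ is within $\nu$ of $q^{(i)}(y)$, except with probability $s/B+4s/(a^2B)$. Choose $B$ so that this is at most $1/4$. The median of $O(n)$ independent repetitions is then within $\nu$ for all $2^i$ strings simultaneously, except with probability $e^{-3n}$.

Do this for $i=n$ and for each smaller positive multiple $i$ of $k=\lceil(\beta/2)\log s\rceil$. There are $O(1)$ such values, so we make $O(sn)$ queries. Starting from the empty prefix, extend each retained prefix in all ways to the next length, and retain the extensions whose estimate exceeds $\nu$.

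A retained prefix has positive mass, so there are at most $s$ of each length. Since $q$ is nonnegative, every prefix of a string with $q(y)>2\nu$ is retained. In time $s2^k\mathrm{poly}(n)=O(s^{1+\beta})$ we thus obtain $\widehat q\ge0$ with
$$\operatorname{supp}\widehat q\subseteq\operatorname{supp}q,\qquad\|\widehat q-q\|_\infty\le2\nu .\tag{7}$$

Now take $R$ independent copies of the $K$ experiments of §III, where in each copy $U$ is a single mixer on all $n$ qubits. Call a label $x$ *isolated* in a copy if it shares no link with any element of $\operatorname{supp}p\setminus\{x\}$. By (1), this fails with probability at most $6K2^{-(\kappa-2\delta)n}$. For a large constant $R$, each of the $4^n$ labels is isolated in some copy, except with probability $e^{-3n}$. Assume that this holds, and that (7) holds for all $RK$ experiments. The total failure probability is at most $e^{-n}$.

Run Algorithm 1 on each copy, and call the returned labels *candidates*. If $p_x>2\nu$, then in a copy that isolates $x$, the string $y_j(x)$ is the only extension of $h_j(x)$ with a positive estimate. Also $\widehat q_0(y_0(x))>0$. So $x$ is a candidate.

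For a candidate $x$, let $\widehat p_x$ be the minimum of $\widehat q_0(y_0(x))$ over the copies, and set all other entries to zero. Every copy has $q_0(y_0(x))\ge p_x$, with equality when $x$ is isolated. By (7), $\|\widehat p-p\|_\infty\le2\nu$. ∎

Taking $k=1$ instead gives time $s\,\mathrm{poly}(n)$ with $O(sn^2)$ queries.

## IX. Lower Bounds

In both parts we draw the channel at random, so we may assume that the learner is deterministic.

*Proof of Theorem 2(a).* Let $x,x'$ be independent uniform labels, and give each probability $1/2$. Suppose the learner uses stabilizer groups $\mathsf S_1,\mathsf S_2$, with syndrome maps $y_1,y_2$. The kernel of $y_i$ is $\mathsf S_i$, and $\mathsf S_2$ depends only on $y_1(x)$ and $y_1(x')$.

Define an involution on pairs $(x,x')$ as follows. If $\mathsf S_1\cap\mathsf S_2\ne\{0\}$, add the first nonzero element of the intersection to $x$. Otherwise $(y_1,y_2)$ is a bijection, and we exchange the $y_2$ values of $x$ and $x'$ while keeping their $y_1$ values.

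Both answers are preserved. The channel moves by total variation distance at least $1/2$, unless we are in the second case and $x,x'$ agree under $y_1$ or $y_2$. That exception has probability at most $2^{1-n}$. Outside it, the learner succeeds on at most one of each two matched instances. Its success probability is therefore at most $1/2+2^{-n}$. ∎

*Proof of Theorem 2(b).* Put $\ell=2^d$. The hypothesis gives $(\sigma/2)^\ell\ge n^{-1/40}$ and $\ell\le\log n$. Let $w=\lfloor\sigma^2n/100\rfloor$ and $\rho=w/n$, so that $\sigma^2/200\le\rho\le\sigma^2/100$. Let $S$ be the set of Paulis of weight exactly $w$. Then
$$\log|S|\le n\rho\log(3e/\rho)\le4n\sqrt\rho\le\log s .$$

We first show that any experiment of depth $d$ has few distinct syndromes on $S$. By the light-cone bound, each generator $g_i$ has weight at most $\ell$, and each qubit lies in the support of at most $\ell$ generators. We can therefore choose at least $n/\ell^2$ generators with disjoint supports.

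Call a chosen generator $g$ *free* for $x$ if, on every qubit in the support of $g$, the factor of $x$ is neither the identity nor the factor of $g$. Let $N(x)$ count the free generators. Adding any subset of them to $x$ preserves both its weight and its syndrome. The number of distinct syndromes on $S$ is thus at most $\sum_{x\in S}2^{-N(x)}$.

To bound this sum, draw each qubit of $x$ independently, giving probability $\rho/3$ to each of $X,Y,Z$. The weight equals $w$ with probability at least $1/(n+1)$, and conditioned on this event $x$ is uniform on $S$. Before conditioning, the chosen generators are free independently, each with probability at least
$$(2\rho/3)^\ell\ge(\sigma/2)^{9\ell}\ge n^{-1/4}.$$
So the number of distinct syndromes is at most $\mu|S|$, where
$$\mu=(n+1)\exp\!\Big(-\frac{n^{3/4}}{2\log^2n}\Big).$$

Let the channel be uniform on a random subset $A\subseteq S$ of size $\lfloor|S|/2\rfloor$. An answer reports how many elements of $A$ have each syndrome, so it takes at most $(|S|+1)^{\mu|S|}\le2^{(n+1)\mu|S|}$ values. With at most $2^{\sqrt n}$ experiments, the learner has only $2^{o(|S|)}$ possible transcripts.

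If one output is accurate for both $A$ and $A'$, then $|A\triangle A'|\le|S|/5$. Each output is therefore accurate for at most $2^{H_2(1/5)|S|}\le2^{0.73|S|}$ sets. There are at least $2^{|S|}/(|S|+1)$ equally likely sets, so the success probability tends to zero. ∎

## X. Conclusion

Arbitrary sparse Pauli channels can be estimated without ancillas from a constant number of shallow experiments, with the same order of measurements as direct sampling of the errors. The necessary depth grows from a constant to $\Theta(\log\log n)$ as the sparsity becomes exponential.

Our results are asymptotic. The constants are large, the circuits use all-to-all connectivity, and we have not tested them numerically. It would be useful to find small explicit blocks and to determine the optimal depth on a planar device.

Three mathematical questions remain. Do three experiments suffice, with fast decoding, for every $\delta<1/2$? Is the dependence of the depth on $\epsilon$ optimal when $\epsilon$ is superpolynomially small? Can a constant number of experiments tolerate constant SPAM noise on every qubit, which the treatment in §VI does not cover?

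## Appendix A: Construction of the Mixers

We prove Lemma 1. All circuit identities below concern the action on Pauli labels.

For a symmetric binary matrix $A$, let $G(A)$ be the map $(v,z)\mapsto(v,z+Av)$. It is implemented by controlled-$Z$ and phase gates, in constant depth if the rows of $A$ have bounded weight. We have $G(A)G(A')=G(A+A')$. Applying a CNOT circuit $v\mapsto Fv$, then $G(A)$, and then the inverse circuit gives $G(F^TAF)$.

We first construct a random $A$ such that $Av$ is uniform for every $v\ne0$ and $G(A)$ has logarithmic depth.

*A matrix with uniform outputs.* Spielman [22] gives efficiently constructible linear encoders $E:\mathbb F_2^r\to\mathbb F_2^{O(r)}$ with constant relative distance $\beta_0>0$. They are computed by XOR circuits of size $O(r)$ and depth $O(\log r)$. Padding the message makes every length $r$ available, and we may assume bounded fan-in and fan-out [23].

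Put an expander with $\lambda_*<\beta_0$ on the output coordinates. By the expander mixing lemma, any two disjoint sets of density at least $\beta_0$ are joined by an edge. Let $R$ be symmetric, with independent uniform bits on the diagonal and on adjacent pairs, and zeros elsewhere. Set $A=E^TRE$.

For $v,v'\ne0$, the bit $v'^TAv$ is a nonzero linear function of the random bits. Indeed, if the supports of $Ev$ and $Ev'$ meet, a diagonal bit has coefficient 1. If they are disjoint, the bit on an edge between them has coefficient 1. Every nontrivial parity of $Av$ is therefore unbiased, and $Av$ is uniform.

*Implementation with borrowed qubits.* Let $\widetilde Ev$ list the values of all gates of the encoder, and pad $R$ with zeros so that $A=\widetilde E^TR\widetilde E$. Borrow a register $a$ with one qubit per gate, in an arbitrary state.

Adding the inputs of each gate into its qubit, level by level, maps $(v,a)$ to $(v,\widetilde Ev+Na)$ for an invertible $N$. Omitting the CNOTs controlled by $v$ gives $(v,Na)$. Running the inverse of the second circuit and then the first circuit implements $a\mapsto a+\widetilde Ev$ in depth $O(\log r)$.

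Borrow a second register $a'$. Let $F_1,F_2,F_3$ map $(v,a,a')$ to $\widetilde Ev$, $a$ and $a'$ respectively, and put $F_I=\sum_{i\in I}F_i$. Then
$$\sum_{\emptyset\ne I\subseteq\{1,2,3\}}F_I^TRF_I=0,$$
because each term $F_i^TRF_j$ occurs an even number of times. For each of the six nonempty sets $I\ne\{1\}$, compute $F_I$ in place in $a$ or $a'$, apply $G(R)$ there, and uncompute. The product is $G(F_1^TRF_1)$. It acts as $G(A)$ on the data and trivially on the $O(r)$ borrowed qubits.

Now split the $b$ qubits into a large constant number of nearly equal groups, so that any two groups can borrow enough qubits from the rest. Apply the construction independently to every pair of groups, one pair at a time, and let $A$ be the sum of the resulting matrices. For $v,v'\neq0$, some pair of groups contains a nonzero part of each, so $v'^TAv$ is again unbiased. The depth is $O(\log b)$, and no outside qubits are used. For bounded $b$, take a uniformly random symmetric matrix instead.

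*Four rounds.* Let $V$ apply, with independent matrices,
$$z\mapsto z+A_1v,\qquad v\mapsto v+A_2z,\qquad z\mapsto z+A_3v,\qquad v\mapsto v+A_4z .$$
The even rounds are Hadamard conjugates of maps $G(A)$. Each round is an independent random bijection, so it preserves any uniform pointwise bound on a measure. Fix a nonzero input.

Condition on a value with $z\ne0$ after round 1. Round 2 makes $v$ uniform. After round 3, each label with $v\ne0$ has mass $4^{-b}$, and the remaining mass $2^{-b}$ lies at $(0,z)$. Round 4 spreads that remainder evenly over $2^b$ labels. Every output thus has conditional probability at most $2\cdot4^{-b}$.

The case $z=0$ after round 1 has probability at most $2^{-b}$. In that case $v\ne0$, round 2 does nothing, and round 3 makes $z$ uniform. It contributes at most $4^{-b}$ to any output. The total is at most $3\cdot4^{-b}$. ∎
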